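# Learning a mixture of linear classifiers by counting eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, De and Vijayaraghavan (2022) showed how to recover the parameters of a mixture of $k$ linear classifiers from Gaussian examples. Their proof invokes a stability theorem for tensor decomposition. We give a short, self-contained proof of the same guarantees that needs no such theorem. From the samples we form a symmetric matrix that depends linearly on a query point $p$. Unless $p$ is very near a decision boundary, the number of its eigenvalues above the noise level equals the number of classifiers that label $p$ positive. The classifiers can be read off from the places where this number jumps along $n+1$ parallel lines. No eigenvector is computed or analyzed.

**Keywords:** mixture models, linear classifiers, inertia of a quadratic form

## 1. Introduction

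A mixture of linear classifiers describes labeled data in which each example is classified by one of several hidden rules. It is specified by unit vectors $v_1,\dots,v_k\in\mathbb R^n$ and positive weights $w_1,\dots,w_k$ with sum $1$. A sample is a pair $(\mathbf x,\mathbf y)$ with $\mathbf x\sim\mathcal N(0,I_n)$ and $\mathbf y=\operatorname{sgn}\langle v_j,\mathbf x\rangle$. The hidden index $j$ is drawn with probability $w_j$, independently of $\mathbf x$.

The task is to estimate the list $\theta=(w_j,v_j)_{j\in[k]}$ in the distance

$$\operatorname{dist}(\hat\theta,\theta)=\min_{\pi\in\mathrm{Perm}([k])}\Big(\max_j\|\hat v_j-v_{\pi(j)}\|+\max_j|\hat w_j-w_{\pi(j)}|\Big).$$

Chen, De and Vijayaraghavan (2022) solved this problem whenever the separation

$$\Delta=\min_{j\ne j'}\min\{\|v_j-v_{j'}\|,\|v_j+v_{j'}\|\}$$

is positive. This paper gives a simpler proof of their results.

### 1.1. Our Results

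We prove Theorems 1–3 of Chen et al. (2022), with the same hypotheses and bounds. In each theorem the algorithm receives $k$, parameters $\varepsilon,\delta\in(0,1/2)$, and a positive number $w_{\min}\le\min_jw_j$. Like their algorithms, it also knows $\Delta$ (or a lower bound used in its place) in Theorems 1 and 2, and $\ell,\tau$ in Theorem 3. It *learns the mixture* if, with probability at least $1-\delta$, it outputs $\hat\theta$ with $\operatorname{dist}(\hat\theta,\theta)\le\varepsilon$.

**Theorem 1** *If $\Delta>0$, the mixture can be learned with time and number of samples*

$$\log^2(1/\delta)\,\varepsilon^{-2}\,\mathrm{poly}\big(n^{(\log k)/\Delta^2},\ ((\log k)/\Delta^2)^{(\log k)/\Delta^2},\ 1/w_{\min}\big).$$

The second bound is the better one when the separation is very small.

**Theorem 2** *If $\Delta>0$, the mixture can be learned with time and number of samples*

$$\log^2(1/\delta)\,\varepsilon^{-2}\,\mathrm{poly}(n^k,\ k^k,\ \Delta^{-k},\ 1/w_{\min}).$$

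Both follow from the main theorem by a choice of $\ell$.

**Theorem 3** *Let $\ell\ge1$ be an integer, and suppose that the $n^\ell\times k$ matrix $U$ with columns $u_j=v_j^{\otimes\ell}$ has $\sigma_{\min}(U)\ge1/\tau$. Then the mixture can be learned with time and number of samples*

$$\log^2(1/\delta)\,\varepsilon^{-2}\,\mathrm{poly}(n^\ell,\ \ell^\ell,\ \tau,\ 1/w_{\min}).$$

The definition of $\Delta$ presumes $k\ge2$. For $k=1$, Theorem 3 applies with $\ell=\tau=1$.

**Identifiability.** Letting $\varepsilon\to0$ shows that two $k$-component mixtures with positive separation and the same sample distribution agree up to relabeling.

### 1.2. Overview of techniques

**(i) Estimating the tensor.** Put $d=2\ell+1$. Following Chen et al., we first estimate

$$T=\sum_{j=1}^kw_jv_j^{\otimes d}.$$

We give each example an independent Gaussian imaginary part. Rotational symmetry then removes every unwanted term from the $d$-th moment.

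**(ii) Recovering the parameters by counting.** Contracting $T$ with a point $p\in\mathbb R^n$ gives the quadratic form

$$q\ \longmapsto\ \langle T,\,q\otimes q\otimes p\rangle=\sum_{j=1}^kw_j\langle p,v_j\rangle\langle q,u_j\rangle^2,\qquad q\in\mathbb R^{n^\ell}.\tag{1}$$

This is a combination of squares of independent linear forms. By Sylvester's law of inertia, its number of positive eigenvalues is

$$\#\{j:\langle p,v_j\rangle>0\}.$$

So the tensor tells us how many classifiers accept any point we choose. Along a line, this count jumps by $\pm1$ at each hyperplane $v_j^\perp$. If we shift the line slightly in each coordinate direction, the displacements of a jump give the coordinates of $v_j$ up to a common scale. The direction of the jump gives the sign. Noise in the tensor affects the count only in thin slabs next to the hyperplanes. Once the vectors are known, least squares gives the weights.

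**Comparison to prior work.** Sun et al. (2014) recover the span of linearly independent classifiers. Diakonikolas et al. (2023) prove statistical query lower bounds for this model. The only earlier proof of Theorems 1–3 that we know is that of Chen et al. (2022).

That proof passes the estimate of $T$ to Theorem 2.3 of Bhaskara et al. (2014a), a robust version of simultaneous diagonalization (Leurgans et al., 1993; see also Goyal et al., 2014). The method projects onto leading singular subspaces, inverts a noisy slice, and computes and pairs the eigenvectors of two nonsymmetric matrices. Its analysis must track the error through all these operations. The table shows what replaces each ingredient.

| Step | Chen et al. (2022) | This paper |
|---|---|---|
| Estimating $T$ | Hermite identities and coefficient bounds | Rotational symmetry and one $\chi^2$ moment |
| Finding the $v_j$ | Robust tensor decomposition (cited), then extraction from rank-one terms | A dimension count and a scan along lines, proved in full |
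| Conditioning for Theorem 2 | Robust Kruskal rank of Khatri–Rao products (cited from Bhaskara et al., 2014b) | One explicit test tensor |

Several ideas here come from earlier work.

- The tensor $T$, the reduction to a bound on $\sigma_{\min}(U)$, and the near-orthogonality in Claim 11 are from Chen et al. They also use the standard amplification of Appendix A.
- Counting the real points where a polynomial is positive by a signature is Hermite's method; see Pedersen et al. (1993) for several variables. Inertia counts are also a standard way to locate eigenvalues (Parlett, 1980).
- Koiran and Ressayre (2018, Section 6) recover hyperplanes from their exact intersections with lines. Kalai et al. (2010) match components across nearby one-dimensional projections.
- Our crossing times are the eigenvalues that occur in simultaneous diagonalization. That method also separates them by a random choice, as in Claim 9, and also ends with a linear system.
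- Our estimator is a randomized form of the Hermite estimator, through the classical formula $\mathsf{He}^{(d)}(x)=\mathbb E(x+\mathrm i\mathbf g)^{\otimes d}$ for standard Gaussian $\mathbf g$. Diakonikolas and Kane (2024) also estimate Hermite tensors with an auxiliary Gaussian. Claim 12 is Lagrange interpolation.

Our contribution is to use a noise-tolerant signature count in place of tensor decomposition.

## 2. Preliminaries and Notation

We identify tensors with their flattenings, and $\|\cdot\|$ always denotes the Euclidean (Frobenius) norm. We write $\sigma_{\min}(A)=\min_{\|\alpha\|=1}\|A\alpha\|$. The hypothesis of Theorem 3 forces $\tau\ge1$ and $k\le n^\ell$. Running time counts operations on real numbers, including square roots and Gaussian draws. Logarithms are natural, and we do not optimize exponents.

For a symmetric tensor $S$ of order $d=2\ell+1$ and $p\in\mathbb R^n$, let $S[p]$ be the symmetric $n^\ell\times n^\ell$ matrix defined by $q^\top S[p]\,q=\langle S,q\otimes q\otimes p\rangle$. We use the Courant–Fischer theorem in the following form.

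**Fact 5** *The number of eigenvalues of a real symmetric matrix $A$ that exceed $s$, counted with multiplicity, is the largest dimension of a subspace on which $q^\top Aq>s\|q\|^2$ for all $q\neq0$.*

For an $N\times N$ matrix, this number can be computed in $O(N^3)$ operations. Complete squares in the form $q^\top(A-sI)q$ and count the positive coefficients.

## 3. Estimating the low-rank tensor

**Theorem 4** *Let $0<\eta\le1$. Algorithm 1 uses time and samples $\eta^{-2}\mathrm{poly}(n^\ell,\ell^\ell)$ and returns a real symmetric tensor $\hat T$. With probability at least $0.95$, $\|\hat T-T\|\le\eta$.*

> **Algorithm 1:** ESTIMATE-TENSOR
>
> 1. Draw $m=\lceil40(2nd)^d/\eta^2\rceil$ samples $(\mathbf x_s,\mathbf y_s)$.
> 2. Set $\mathbf z_s=\mathbf x_s+\mathrm i\,\mathbf g_s$, where the $\mathbf g_s\sim\mathcal N(0,I_n)$ are fresh and independent.
> 3. Return $\hat T=\frac1{\kappa m}\operatorname{Re}\sum_s\mathbf y_s\mathbf z_s^{\otimes d}$, where $\kappa=(-1)^\ell(d-2)!!\sqrt{2/\pi}$.

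We first check that the estimator is unbiased.

**Lemma 6** $\ \mathbb E[\mathbf y\,\mathbf z^{\otimes d}]=\kappa T$.

**Proof** By linearity, it suffices to treat one classifier $v$. Write $\mathbf z=\zeta v+\mathbf z'$, where $\zeta=\langle v,\mathbf x\rangle+\mathrm i\langle v,\mathbf g\rangle$. Then $\mathbf y=\operatorname{sgn}\operatorname{Re}\zeta$. The vector $\mathbf z'$ is independent of $\zeta$ and has the same law as $e^{\mathrm i\phi}\mathbf z'$ for every real $\phi$.

Expand $\mathbf y(\zeta v+\mathbf z')^{\otimes d}$. The mean of a term with $s\ge1$ factors $\mathbf z'$ is unchanged on multiplication by any $e^{\mathrm is\phi}$, so it is zero. Only $\mathbb E[\mathbf y\zeta^d]\,v^{\otimes d}$ remains. Since $d$ is odd, the two half-planes contribute equally, and polar coordinates give

$$\mathbb E[\mathbf y\zeta^d]=\int_0^\infty r^{d+1}e^{-r^2/2}\,\mathrm dr\cdot\frac1\pi\int_{-\pi/2}^{\pi/2}e^{\mathrm id\phi}\,\mathrm d\phi=d!!\sqrt{\frac\pi2}\cdot\frac{2(-1)^\ell}{\pi d}=\kappa.\qquad\blacksquare$$

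**Proof of Theorem 4.** The variable $\|\mathbf z\|^2$ is $\chi^2$ with $2n$ degrees of freedom. Hence

$$\mathbb E\|\mathbf z\|^{2d}=2n(2n+2)\cdots(2n+2d-2)\le(2nd)^d.$$

Lemma 6, independence, and $\kappa^2\ge1/2$ give

$$\mathbb E\|\hat T-T\|^2\le\frac{(2nd)^d}{\kappa^2m}\le\frac{\eta^2}{20}.$$

Now apply Markov's inequality. The running time is $O(mdn^d)$. ∎

## 4. Recovery algorithm for the Parameters of the Mixture

Except in Claims 11 and 12 and the proofs of Theorems 1 and 2, we assume $\sigma_{\min}(U)\ge1/\tau$. We begin with the count on which the algorithm rests.

**Definition 7** *Given $\hat T$ and $\eta$, let $C(p)$ be the number of eigenvalues of $\hat T[p]$ that exceed $\eta\|p\|$.*

**Lemma 8** *Suppose $\|\hat T-T\|\le\eta$, and let $\gamma=2\eta\tau^2/w_{\min}$. Then for every $p\in\mathbb R^n$,*

$$\#\{j:\langle p,v_j\rangle>\gamma\|p\|\}\ \le\ C(p)\ \le\ \#\{j:\langle p,v_j\rangle>0\}.\tag{2}$$

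**Proof** Let $J$ and $P$ be the index sets on the left and right. By Cauchy–Schwarz, $q^\top\hat T[p]q$ differs from the sum (1) by at most $\eta\|p\|\|q\|^2$.

Any subspace of dimension greater than $|P|$ contains some $q\ne0$ orthogonal to all $u_j$ with $j\in P$. For this $q$, the sum (1) is at most $0$, so $q^\top\hat T[p]q\le\eta\|p\|\|q\|^2$. Fact 5 gives $C(p)\le|P|$.

Next consider the vectors $q$ in the column space of $U$ that are orthogonal to all $u_j$ with $j\notin J$. They form a subspace of dimension $|J|$. Since they lie in the column space, they satisfy

$$\sum_{j\in J}\langle q,u_j\rangle^2=\|U^\top q\|^2\ge\|q\|^2/\tau^2.$$

For such $q\ne0$, the sum (1) exceeds $w_{\min}\gamma\|p\|\|q\|^2/\tau^2=2\eta\|p\|\|q\|^2$. So $q^\top\hat T[p]q>\eta\|p\|\|q\|^2$, and Fact 5 gives $C(p)\ge|J|$. ∎

We now find the vectors from $C$. For $a,b\in\mathbb R^n$, put

$$\beta_j=\langle b,v_j\rangle,\qquad r_j=v_j/\beta_j.$$

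Then

$$\langle tb-a,\,v_j\rangle=\beta_j\,\big(t-\langle a,r_j\rangle\big).\tag{3}$$

Thus the line $t\mapsto tb-a$ crosses $v_j^\perp$ at time $\langle a,r_j\rangle$. This time is linear in $a$, so finite differences give $r_j$. A random line keeps the $k$ crossings apart. To state this, set

$$L=100\,k^2\tau\sqrt{n\ell}.$$

**Claim 9** *Let $a,b\sim\mathcal N(0,I_n)$ be independent. With probability at least $0.95$, for all $j$ and all $j'\ne j$,*

$$\|a\|,\|b\|\le L,\qquad|\beta_j|\ge1/L,\qquad|\langle a,r_j-r_{j'}\rangle|\ge1/L.\tag{4}$$

**Proof** Let $\rho=\langle v_j,v_{j'}\rangle$. Then

$$\tau^{-2}\le\|u_j-\rho^\ell u_{j'}\|^2=1-\rho^{2\ell}\le\ell(1-\rho^2).$$

So $v_j$ is at distance at least $1/(\tau\sqrt\ell)$ from the span of $v_{j'}$. It follows that $\|r_j-r_{j'}\|\ge1/(|\beta_j|\tau\sqrt\ell)$.

A centered Gaussian with standard deviation $s$ lies in $[-1/L,1/L]$ with probability at most $1/(sL)$. Given $b$, the last condition in (4) therefore fails for a fixed pair with probability at most $|\beta_j|\tau\sqrt\ell/L$. Also $\beta_j\sim\mathcal N(0,1)$, so $\mathbb E|\beta_j|\le1$. Using Markov's inequality for the two norms, the total failure probability is at most

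$$(2\sqrt n+k+k^2\tau\sqrt\ell)/L\le0.04.\qquad\blacksquare$$

> **Algorithm 2:** FIND-DIRECTIONS
>
> **Input:** the function $C$ and an accuracy $\xi\in(0,1]$.
>
> 1. Set $\lambda=1/(4L^2)$ and $h=3\xi/L^4$. Draw $a,b\sim\mathcal N(0,I_n)$. Let $a_0=a$ and $a_i=a+\lambda e_i$ for $i\in[n]$, where $e_i$ is the $i$-th standard basis vector.
> 2. For each $i=0,\dots,n$, evaluate $C(tb-a_i)$ on the grid $t\in h\mathbb Z\cap[-2L^2,2L^2]$. Let $\hat t_{i1}<\dots<\hat t_{ik}$ be the grid points after which the value changes.
> 3. Set $\hat r_j=\lambda^{-1}(\hat t_{ij}-\hat t_{0j})_{i\in[n]}$. Return $\hat v_j=\pm\hat r_j/\|\hat r_j\|$, with the sign of the $j$-th change on line $0$.
>
> Report failure if some line does not have exactly $k$ changes, or if some $\hat r_j=0$.

**Lemma 10** *Suppose that (2) holds with $\gamma=\xi/L^8$, and that (4) holds. Then, after relabeling, Algorithm 2 returns unit vectors with $\|\hat v_j-v_j\|\le\xi$ for all $j$.*

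**Proof** Let $t_{ij}=\langle a_i,r_j\rangle$ be the true crossing times, and label the components so that $t_{01}<\dots<t_{0k}$. By (4), $1/L\le\|r_j\|\le L$. Hence $|t_{ij}-t_{0j}|\le\lambda L=1/(4L)$ and $|t_{ij}|\le L^2+1$. On every line, the crossings therefore lie well inside the grid, come in the same order, and are at least $1/(2L)>4h$ apart.

Fix a line $i$. Every queried point $p=tb-a_i$ has $\|p\|\le3L^3$, so $\gamma\|p\|\le h/L\le|\beta_j|h$. By (2) and (3), we can write $C(tb-a_i)=\sum_js_j(t)$ on the grid, where $s_j(t)\in\{0,1\}$ and

$$s_j(t)=\begin{cases}0&\text{if }\ \operatorname{sgn}(\beta_j)(t-t_{ij})\le0,\\[2pt]1&\text{if }\ \operatorname{sgn}(\beta_j)(t-t_{ij})>h.\end{cases}$$

At most one grid point lies between these two ranges. Whichever value $s_j$ takes there, it changes exactly once, by $\operatorname{sgn}\beta_j$, after a grid point within $2h$ of $t_{ij}$. Since the crossings are more than $4h$ apart, the algorithm sees exactly $k$ changes. The $j$-th has sign $\operatorname{sgn}\beta_j$, and $|\hat t_{ij}-t_{ij}|\le2h$.

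The $i$-th coordinate of $r_j$ is exactly $(t_{ij}-t_{0j})/\lambda$. Therefore

$$\|\hat r_j-r_j\|\le\frac{4h\sqrt n}{\lambda}=\frac{48\sqrt n\,\xi}{L^2}\le\frac\xi{2L}\le\frac\xi2\|r_j\|.$$

Normalizing at most doubles the relative error, and $v_j=\operatorname{sgn}(\beta_j)\,r_j/\|r_j\|$. Thus $\|\hat v_j-v_j\|\le\xi$. ∎

The next two claims supply $\ell$ and $\tau$ for Theorems 1 and 2. Both use the bound $|\langle v_i,v_j\rangle|\le1-\Delta^2/2$ for $i\ne j$, which restates the separation.

**Claim 11** *If $\ell=\lceil2\log(2k)/\Delta^2\rceil$, then $\sigma_{\min}(U)\ge1/\sqrt2$.*

**Proof** The matrix $U^\top U$ has unit diagonal. Its other entries are $\langle v_i,v_j\rangle^\ell$, of absolute value at most $e^{-\ell\Delta^2/2}\le1/(2k)$. So $\|U^\top U-I\|\le1/2$. ∎

**Claim 12** *If $\ell=k-1$, then $\sigma_{\min}(U)\ge(\Delta^2/2)^{k-1}/\sqrt k$.*

**Proof** Given a unit vector $\alpha\in\mathbb R^k$, choose $j$ with $|\alpha_j|\ge1/\sqrt k$. The tensor $q=\bigotimes_{i\ne j}(v_j-\langle v_i,v_j\rangle v_i)$ has norm at most $1$ and is orthogonal to $u_i$ for each $i\ne j$. Hence

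$$\|U\alpha\|\ge|\langle q,U\alpha\rangle|=|\alpha_j|\prod_{i\ne j}\big(1-\langle v_i,v_j\rangle^2\big)\ge(\Delta^2/2)^{k-1}/\sqrt k.\qquad\blacksquare$$

It remains to find the weights.

**Claim 13** *Let $\xi\le1/(2kd\tau)$. Suppose $\|\hat T-T\|\le\xi$, and let $\hat v_j$ be unit vectors with $\|\hat v_j-v_j\|\le\xi$. Then the minimizer $\hat w\in\mathbb R^k$ of $\|\hat T-\sum_j\hat w_j\hat v_j^{\otimes d}\|$ satisfies $\|\hat w-w\|\le4d\tau\xi$.*

**Proof** Let $V$ and $\hat V$ have columns $v_j^{\otimes d}$ and $\hat v_j^{\otimes d}$. Reshaped as a matrix, $V\alpha$ equals $UB$, where $B$ has rows $\alpha_jv_j^{\otimes(\ell+1)}$. So $\|V\alpha\|\ge\|B\|/\tau=\|\alpha\|/\tau$.

Replacing one factor at a time gives $\|\hat v_j^{\otimes d}-v_j^{\otimes d}\|\le d\xi$. Consequently,

$$\sigma_{\min}(\hat V)\ge\frac1\tau-\sqrt k\,d\xi\ge\frac1{2\tau},\qquad\|\hat T-\hat Vw\|\le\xi+d\xi\le2d\xi.$$

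The vector $\hat V(\hat w-w)$ is the orthogonal projection of $\hat T-\hat Vw$ onto the column space of $\hat V$. Thus $\|\hat w-w\|\le2\tau\cdot2d\xi$. ∎

> **Algorithm 3:** LEARN-MIXTURE
>
> 1. Set $\xi=\varepsilon/(8kd\tau)$ and $\eta=\xi w_{\min}/(2\tau^2L^8)$.
> 2. Compute $\hat T$ by Algorithm 1.
> 3. Compute $\hat v_1,\dots,\hat v_k$ by Algorithm 2, with $C$ as in Definition 7.
> 4. Compute $\hat w$ by least squares as in Claim 13, and return $\hat\theta=(\hat w_j,\hat v_j)_{j\in[k]}$.

**Proof of Theorem 3.** By Theorem 4 and Claim 9, with probability at least $0.9$ both $\|\hat T-T\|\le\eta$ and (4) hold. Assume that they do. Lemma 8 gives (2) with $\gamma=\xi/L^8$. By Lemma 10, after relabeling, $\|\hat v_j-v_j\|\le\xi\le\varepsilon/2$. Since $\eta\le\xi$, Claim 13 gives $\|\hat w-w\|\le\varepsilon/2$. Hence $\operatorname{dist}(\hat\theta,\theta)\le\varepsilon$.

Both $1/\xi$ and $1/\eta$ are $\varepsilon^{-1}\mathrm{poly}(n,k,\ell,\tau,1/w_{\min})$, and $k\le n^\ell$. Step 2 costs $\eta^{-2}\mathrm{poly}(n^\ell,\ell^\ell)$. Step 3 evaluates $C$ at $O(nL^6/\xi)$ points, each in time $O(n^{3\ell})$. Step 4 costs $\mathrm{poly}(n^\ell,\ell)$. The total is

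$$\varepsilon^{-2}\,\mathrm{poly}(n^\ell,\ell^\ell,\tau,1/w_{\min}).$$

Finally, run the algorithm with accuracy $\varepsilon/3$ and apply Claim 14. This raises the success probability to $1-\delta$ within the stated bound. ∎

**Proof of Theorem 1.** Apply Theorem 3 with $\ell$ from Claim 11 and $\tau=\sqrt2$. To put the bound in the stated form, let $s=(\log k)/\Delta^2$. Since $k\ge2$ and $0<\Delta\le\sqrt2$, we have $n\ge2$ and $s\ge1/3$. Thus $\ell\le4s+1\le7s$, which gives $n^\ell\le(n^s)^7$ and $\ell^\ell\le(7s)^{7s}\le(n^s)^{21}(s^s)^7$. ∎

**Proof of Theorem 2.** By Claim 12, Theorem 3 applies with $\ell=k-1$ and $\tau=\sqrt k\,(2/\Delta^2)^{k-1}\le k^{2k}\Delta^{-2k}$. ∎

## Appendix A. Amplifying the success probability

**Claim 14** *Suppose a procedure returns, with probability at least $0.9$, a list within distance $\varepsilon/3$ of $\theta$. Then $O(\log(1/\delta))$ independent runs and $\log^2(1/\delta)\,\mathrm{poly}(n,k)$ further operations give a list within distance $\varepsilon$ of $\theta$, with probability at least $1-\delta$.*

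**Proof** Make $R=\lceil4\log(1/\delta)\rceil$ runs. Return any output that is within $2\varepsilon/3$ of more than $R/2$ of the outputs.

By Hoeffding's inequality, with probability at least $1-e^{-0.32R}\ge1-\delta$, more than $R/2$ outputs are within $\varepsilon/3$ of $\theta$. Call these outputs good. The function $\operatorname{dist}$ satisfies the triangle inequality, so every good output qualifies. Any output that qualifies is within $2\varepsilon/3$ of a good one, and hence within $\varepsilon$ of $\theta$.

Each of the $R^2$ comparisons takes time $\mathrm{poly}(n,k)$. To decide whether two lists are within distance $r$, let $s$ range over the $k^2$ distances between their vectors. For each $s$, test for a perfect matching among the pairs whose vectors differ by at most $s$ and whose weights differ by at most $r-s$. ∎
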